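\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathrsfs,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{notation*}{Notation}
\setlist[enumerate,1]{label=\textup{(\roman*)}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}_{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Short proofs for the Kaczmarz algorithm]{Short proofs for the
Kaczmarz algorithm: products of projections, random products, and
singular measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

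\begin{abstract}
We give short proofs of the main results of Jorgensen, Song and Tian on
the Kaczmarz algorithm for sequences of projections. Their two operator
identities come from one splitting rule, and their theorem on random
products from one inequality. We then show that the same identities
prove the convergence theorem which their paper imports from function
theory: the exponentials are effective in $L^{2}$ of every singular
probability measure on the circle. The proof needs no inner functions,
no boundary values, and no F.~and M.~Riesz theorem.
\end{abstract}

\subjclass[2020]{Primary 41A65, 42C15; Secondary 47B80, 42A16.}
\keywords{Kaczmarz algorithm, products of projections, effective
sequences, Parseval frames, singular measures, Cauchy transform.}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the products $(I-P_{n})\cdots(I-P_{0})$, where the
$P_{j}$ are selfadjoint projections in a Hilbert space. For projections
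of rank one, these are the error operators of the Kaczmarz algorithm
\cite{Kac37}. Jorgensen, Song and Tian \cite{JST20} treated arbitrary
projections, and applied their results to Fourier expansions for
singular measures. Our aim is to prove their theorems, under the same
hypotheses, with fewer steps and fewer tools. Statements in \cite{JST20}
are numbered as in the arXiv version.

\medskip
\noindent\textbf{\emph{Organization and main results.}}
\smallskip

Section \ref{sec:sing} contains the little measure theory that we need.
Sections \ref{sec:kac} and \ref{sec:iso} contain three theorems, and the
amount of simplification differs from one to the next.

Theorem \ref{thm:kac} is the main theorem of \cite{JST20} (Theorem 3.5
there), a pair of operator identities. The shortest earlier treatment
known to us obtains one identity by Pythagoras' theorem, telescoping and
polarization \cite[Proposition 2.1]{JST26}, and the other by a second
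telescoping sum. We obtain both at once, without polarization. This
saving is small: the known proof is already a few lines long, and ours
rests on the same orthogonal splitting.

Theorem \ref{thm:random} contains the main result on \emph{random}
products, \cite[Theorem 3.20 and Corollary 3.21]{JST20}. The earlier
proofs derive a one-step contraction and iterate it. Almost sure
convergence is then obtained from Markov's inequality and the
Borel--Cantelli lemma; see \cite[Theorem 5]{Tia25} and
\cite[Theorem 4.4]{JST26}. Here one inequality replaces these steps.

The substantial simplification is in Theorem \ref{thm:eff}. The
identities give a criterion for the products to tend to zero, and the
real difficulty is to verify it for the exponentials in $L^{2}$ of a
singular measure. For this, \cite[Remark 3.18 and Theorem 4.3]{JST20}
relies on the F.~and M.~Riesz theorem and on a theorem of Kwapie\'{n} and
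Mycielski \cite{KM01}, whose proof uses inner functions. We deduce the
result from Theorem \ref{thm:kac} itself, by an argument that we have not
found in the literature. The totality theorem and the isometries of
\cite{JST20} follow as corollaries.

\section{Singular and slice-singular measures}\label{sec:sing}

\begin{notation*}
We write $\TT$ for the unit circle (that is, $[0,1]$ with its endpoints
identified), $z$ for the coordinate function on $\TT$, and $\DD$ for the
open unit disk. ``Singular'' refers to Lebesgue measure $\lambda$ on
$\TT$. Inner products are linear in the second variable, and
$\NN=\{0,1,2,\dots\}$.
\end{notation*}

Trigonometric polynomials are uniformly dense in $C(\TT)$. Hence they are
dense in $L^{2}(\nu)$ for every finite positive Borel measure $\nu$, and
a complex measure on $\TT$ is determined by its Fourier coefficients.
Singularity will enter only through the following standard fact.

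\begin{lem}\label{lem:zero}
If $\tau$ is a finite positive singular measure on $\TT$ and
$\sum_{k\geq0}|\int z^{k}\,d\tau|^{2}<\infty$, then $\tau=0$.
\end{lem}

\begin{proof}
The coefficients at $k$ and $-k$ are conjugate, so the whole sequence of
Fourier coefficients is square summable. It is therefore the sequence of
some $\varphi\in L^{2}(\lambda)$. Thus $d\tau=\varphi\,d\lambda$ is both
absolutely continuous and singular.
\end{proof}

A Borel probability measure $\mu$ on $\TT^{2}$ can be written as
$d\mu(x,y)=d\sigma^{x}(y)\,d\rho(x)$, where $\rho$ is the first marginal
and the $\sigma^{x}$ are the conditional probability measures.

\begin{defn}[\cite{JST20}]\label{def:slice}
The measure $\mu$ is \emph{slice singular} if $\rho$ is singular and
$\sigma^{x}$ is singular for $\rho$-almost every $x$.
\end{defn}

\section{Projections, frames, and the Kaczmarz recursion}\label{sec:kac}

The algorithm approximates a vector $x$ in a Hilbert space $\HH$ by
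$x_{n}=x_{n-1}+P_{n}(x-x_{n-1})$, starting from $x_{-1}=0$. In the
notation below, the error $x-x_{n}$ is $T_{n}x$ and the correction
$x_{n}-x_{n-1}$ is $Q_{n}x$.

\emph{Literature guide}: The rank-one theory, including its link with
Parseval frames, is due to Kwapie\'{n} and Mycielski \cite{KM01}; see also
\cite{HS05}. The contraction estimate for random selection goes back to
Strohmer and Vershynin \cite{SV09}. Repeated splitting of the error, on
the level of vectors, appears in \cite{Tia25,JST26}, where projections are
replaced by more general contractions.

\subsection{Products of projections}

\begin{thm}[{\cite[Theorem 3.5]{JST20}}]\label{thm:kac}
Let $P_{0},P_{1},\dots$ be selfadjoint projections in $\HH$. Put
$T_{-1}=I$ and, for $n\in\NN$,
\begin{equation}\label{eq:TQ}
T_{n}=(I-P_{n})\cdots(I-P_{0}),\qquad Q_{n}=P_{n}T_{n-1}.
\end{equation}
Then
\begin{equation}\label{eq:main}
\sum_{j=0}^{n}Q_{j}+T_{n}=I
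\qquad\text{and}\qquad
\sum_{j=0}^{n}Q_{j}^{*}Q_{j}+T_{n}^{*}T_{n}=I.
\end{equation}
\end{thm}

\begin{proof}
In a finite list of operators, splitting an entry $X$ into $PX$ and
$(I-P)X$, with $P=P^{*}=P^{2}$, changes neither $\sum X$ nor
$\sum X^{*}X$: the new entries contribute $PX+(I-P)X$ and
$X^{*}PX+X^{*}(I-P)X$. Start from the list $(I)$ and split the last entry
by $P_{0},\dots,P_{n}$ in turn; the result is
$(Q_{0},\dots,Q_{n},T_{n})$.
\end{proof}

\begin{cor}[{\cite[Corollaries 3.8 and 3.11]{JST20}}]\label{cor:equiv}
These three conditions are equivalent:
\begin{enumerate}
\item $\sum_{j}Q_{j}^{*}Q_{j}=I$ weakly;
\item $\sum_{j}Q_{j}=I$ strongly;
\item $T_{n}\to0$ strongly.
\end{enumerate}
When they hold, the series in \textup{(i)} also converges strongly, and
$x=\sum_{j}Q_{j}x$ and $\ip{x}{y}=\sum_{j}\ip{Q_{j}x}{Q_{j}y}$ for all
$x,y\in\HH$.
\end{cor}

\begin{proof}
By \eqref{eq:main}, the partial sums in (i) and (ii) differ from $I$ by
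$T_{n}^{*}T_{n}$ and $T_{n}$. Now use
$\ip{x}{T_{n}^{*}T_{n}x}=\|T_{n}x\|^{2}$ and
$\|T_{n}^{*}T_{n}x\|\leq\|T_{n}x\|$. The last two formulas restate (ii)
and (i).
\end{proof}

\begin{defn}
A sequence of projections satisfying these conditions is
\emph{effective}. A sequence of unit vectors is effective if the
corresponding rank-one projections are.
\end{defn}

\subsection{The rank-one case}

Let $P_{n}x=\ip{e_{n}}{x}e_{n}$ with $\|e_{n}\|=1$, and define the
\emph{auxiliary vectors}
\[
g_{n}:=T_{n-1}^{*}e_{n},\qquad n\in\NN.
\]
Then $\|g_{n}\|\leq1$ and $Q_{n}x=\ip{g_{n}}{x}e_{n}$, so \eqref{eq:main}
gives
\begin{equation}\label{eq:rank1}
T_{n}x=x-\sum_{j=0}^{n}\ip{g_{j}}{x}e_{j},\qquad
\|T_{n}x\|^{2}=\|x\|^{2}-\sum_{j=0}^{n}|\ip{g_{j}}{x}|^{2}.
\end{equation}

\begin{cor}[{\cite{KM01}, \cite[Corollaries 3.15--3.17]{JST20}}]
\label{cor:rank1}
The auxiliary vectors satisfy
\begin{equation}\label{eq:rec}
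g_{n}=e_{n}-\sum_{j<n}\ip{e_{j}}{e_{n}}g_{j}.
\end{equation}
For $x\in\HH$ and finitely supported scalars $(a_{j})$, they obey the
Bessel bounds
\begin{equation}\label{eq:bessel}
\sum_{j}|\ip{g_{j}}{x}|^{2}\leq\|x\|^{2},\qquad
\Big\|\sum_{j}a_{j}g_{j}\Big\|^{2}\leq\sum_{j}|a_{j}|^{2}.
\end{equation}
The sequence $\{e_{j}\}$ is effective if and only if $\{g_{j}\}$ is a
Parseval frame, that is, the first bound is an equality for all $x$. In
that case $x=\sum_{j}\ip{g_{j}}{x}e_{j}$ and
$\ip{x}{y}=\sum_{j}\ip{x}{g_{j}}\ip{g_{j}}{y}$.
\end{cor}

\begin{proof}
Apply $T_{n-1}^{*}=I-\sum_{j<n}Q_{j}^{*}$ to $e_{n}$ to get
\eqref{eq:rec}. By \eqref{eq:rank1}, the map $x\mapsto(\ip{g_{j}}{x})_{j}$
is a contraction into $\ell^{2}$. Its adjoint is also a contraction, which
gives \eqref{eq:bessel}. The rest follows from \eqref{eq:rank1} and
Corollary \ref{cor:equiv}.
\end{proof}

\subsection{Random sequences of projections}

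Let $P_{j}$ be selfadjoint projections of any rank, and $p_{j}$
probabilities with sum $1$. As in \cite{JST20}, assume that for some
$C>0$,
\begin{equation}\label{eq:lower}
\sum_{j}p_{j}\|P_{j}x\|^{2}\geq C\|x\|^{2},\qquad x\in\HH.
\end{equation}
Put $\xi_{0}=P_{0}$, and let $\xi_{1},\xi_{2},\dots$ be jointly
independent, each obtained by choosing $P_{j}$ with probability $p_{j}$.
Define $T_{n}$ and $Q_{n}$ by \eqref{eq:TQ}, with $\xi_{j}$ in place of
$P_{j}$.

\begin{thm}[{cf.\ \cite[Theorem 3.20 and Corollary 3.21]{JST20}}]
\label{thm:random}
For every $x\in\HH$,
\[
\EE\sum_{n\geq0}\|T_{n}x\|^{2}\leq C^{-1}\|x\|^{2}.
\]
Hence, for all $x,y\in\HH$, each of
\[
T_{n}x,\qquad x-\sum_{j=0}^{n}Q_{j}x,\qquad
\ip{x}{y}-\sum_{j=0}^{n}\ip{x}{Q_{j}^{*}Q_{j}y}
\]
tends to zero in mean square and almost surely.
\end{thm}

\begin{proof}
We have $Q_{n+1}x=\xi_{n+1}T_{n}x$, and the countably valued vector
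$T_{n}x$ is independent of $\xi_{n+1}$. So \eqref{eq:lower} and then
\eqref{eq:main} give
\[
C\,\EE\sum_{n\geq0}\|T_{n}x\|^{2}
\leq\EE\sum_{n\geq0}\|Q_{n+1}x\|^{2}\leq\|x\|^{2}.
\]
The terms of a convergent series tend to zero, so $T_{n}x\to0$ in both
senses. By \eqref{eq:main}, the other two expressions equal $T_{n}x$ and
$\ip{T_{n}x}{T_{n}y}$, and the latter has modulus at most
$\|T_{n}x\|\,\|y\|$.
\end{proof}

\begin{rem}
Summing the one-step losses is a familiar device in stochastic
approximation; compare \cite{RS71} and \cite[Proposition 4.2]{JST26}. The
usual geometric rate is not needed above, but it remains available, since
$\EE\|T_{n+1}x\|^{2}=\EE\|T_{n}x\|^{2}-\EE\|Q_{n+1}x\|^{2}
\leq(1-C)\,\EE\|T_{n}x\|^{2}$.
\end{rem}

\section{Effective exponentials, and the associated isometries}
\label{sec:iso}

Let $\nu$ be a Borel probability measure on $\TT$. We apply Corollary
\ref{cor:rank1} to $\HH=L^{2}(\nu)$ and $e_{n}=z^{n}$. We do not assume
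that these vectors span a dense subspace; that will be a consequence.

\begin{thm}[\cite{KM01}; see also \cite{Pol93,HW17}]\label{thm:eff}
If $\nu$ is singular, then $\{z^{n}\}_{n\in\NN}$ is effective in
$L^{2}(\nu)$.
\end{thm}

\begin{rem}
The proofs known to us pass through the analytic function $\theta$ on
$\DD$ defined by $(1-\theta(w))^{-1}=\int(1-w\bar{z})^{-1}d\nu$. They use
the boundary behavior of Poisson integrals to show that $\theta$ is inner
when $\nu$ is singular; see \cite{KM01,Sar94}, and \cite{ABW25} for a
recent extension. Holland's proof of totality \cite{Hol74} is a close
precursor.

The recursion \eqref{eq:shift} below is known, and so is the fact that
$g_{n}\to0$; see \cite[Section 2.3]{BHJ26}. What we add is a direct proof
of that fact from \eqref{eq:bessel}, in Steps 1 and 2. The idea of
controlling a telescoping sum by a Bessel bound was suggested by Pearson's
proof of the Kato--Rosenblum theorem \cite{Pea78}. No result from these
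papers is used.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Let $U$ be multiplication by $z$. It is unitary and $P_{j+1}=UP_{j}U^{*}$,
so
\begin{equation}\label{eq:cov}
T_{n}=UT_{n-1}U^{*}(I-P_{0}),\qquad n\in\NN.
\end{equation}
Applying the adjoint to $e_{n+1}$ gives $g_{n+1}=(I-P_{0})(zg_{n})$. Thus
$g_{0}=1$, and
\begin{equation}\label{eq:shift}
zg_{n}=g_{n+1}+b_{n},\qquad\text{where}\quad
b_{n}:=\int zg_{n}\,d\nu=\ip{\bar{z}}{g_{n}}.
\end{equation}
By \eqref{eq:bessel} with $x=\bar{z}$, we have $\sum_{n}|b_{n}|^{2}\leq1$.

\smallskip
\emph{Step 1: the functions $|g_{n}|^{2}$ converge in $L^{2}(\nu)$.}
Since $|z|=1$, taking squared moduli in \eqref{eq:shift} gives
\[
|g_{n}|^{2}-|g_{n+1}|^{2}
=2\operatorname{Re}\big(\overline{b_{n}}\,g_{n+1}\big)+|b_{n}|^{2}.
\]
The series $\sum_{n}\overline{b_{n}}\,g_{n+1}$ converges in $L^{2}(\nu)$
by the second bound in \eqref{eq:bessel}. Summing over $n$, we see that
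$|g_{n}|^{2}$ converges in $L^{2}(\nu)$ to some $h\geq0$.

\smallskip
\emph{Step 2: the limit is zero.}
Fix $k\geq0$. By \eqref{eq:shift},
$\|z^{k}g_{n}-g_{n+k}\|\leq\sum_{j=n}^{n+k-1}|b_{j}|\to0$ as
$n\to\infty$. Since $\|g_{n}\|\leq1$, it follows that
\[
\int z^{k}h\,d\nu=\lim_{n}\ip{g_{n}}{z^{k}g_{n}}
=\lim_{n}\ip{g_{n}}{g_{n+k}}.
\]
The first bound in \eqref{eq:bessel}, with $x=g_{n}$, now gives
\[
\sum_{k=0}^{K}\Big|\int z^{k}h\,d\nu\Big|^{2}
=\lim_{n}\sum_{k=0}^{K}|\ip{g_{n}}{g_{n+k}}|^{2}\leq1
\qquad\text{for every }K.
\]
The measure $h\,d\nu$ is singular, so it vanishes by Lemma \ref{lem:zero}.
Hence $\|g_{n}\|^{2}\to\int h\,d\nu=0$.

\smallskip
\emph{Step 3: $T_{n}\to0$ strongly.}
The subspace $\mathscr{N}=\{f: T_{n}f\to0\}$ is closed, because
$\|T_{n}\|\leq1$. In \eqref{eq:shift} the vector $g_{n+1}$ is orthogonal
to the constants, so $|b_{n}|^{2}=\|g_{n}\|^{2}-\|g_{n+1}\|^{2}$. Then
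\eqref{eq:rank1} gives
\[
\|T_{n}\bar{z}\|^{2}=1-\sum_{j=0}^{n}|b_{j}|^{2}=\|g_{n+1}\|^{2}\to0,
\]
that is, $\bar{z}\in\mathscr{N}$. By \eqref{eq:cov},
$\|T_{n}f\|=\|T_{n-1}(\bar{z}f-\ip{1}{f}\bar{z})\|$ for every $f$.
Therefore $f\in\mathscr{N}$ if and only if $\bar{z}f\in\mathscr{N}$.
Starting from $\bar{z}$, we get $z^{k}\in\mathscr{N}$ for all
$k\in\mathbb{Z}$, and so $\mathscr{N}=L^{2}(\nu)$.
\end{proof}

The Hardy space $H_{2}(\DD^{d})$ consists of the power series with square
summable coefficients, with the $\ell^{2}$ norm. The Cauchy transform of
$f\in L^{2}(\nu)$ is
\[
(C_{\nu}f)(w)=\int\frac{f(z)}{1-w\bar{z}}\,d\nu(z)
=\sum_{n\geq0}\ip{e_{n}}{f}w^{n},\qquad w\in\DD.
\]
The kernel has positive real part, so $C_{\nu}1$ has no zeros.

\begin{cor}[{\cite{Cla72}, \cite[Theorem 4.3]{JST20}}]\label{cor:clark}
If $\nu$ is a singular probability measure, then
\[
(V_{\nu}f)(w):=\frac{(C_{\nu}f)(w)}{(C_{\nu}1)(w)}
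=\sum_{n\geq0}\ip{g_{n}}{f}w^{n},
\]
and $V_{\nu}:L^{2}(\nu)\to H_{2}(\DD)$ is an isometry.
\end{cor}

\begin{proof}
By \eqref{eq:rec},
$\ip{e_{n}}{f}=\sum_{j=0}^{n}\ip{e_{n-j}}{1}\ip{g_{j}}{f}$. This says that
$C_{\nu}f$ is the product of $C_{\nu}1$ and the displayed series. The
$g_{n}$ form a Parseval frame, by Theorem \ref{thm:eff} and Corollary
\ref{cor:rank1}.
\end{proof}

Total mass one is necessary here, since $V_{\nu}1=1$. We finish with the
two-variable statements of \cite{JST20}. The iterated series below is due
to Herr, Jorgensen and Weber \cite{HJW23}.

\begin{cor}[{cf.\ \cite[Theorem 2.4 and Corollary 4.4]{JST20}}]
Let $\mu$ be slice singular, as in Definition \ref{def:slice}. Every
$F\in L^{2}(\mu)$ has an expansion
\[
F(x,y)=\sum_{n\geq0}\Big(\sum_{m\geq0}c_{mn}x^{m}\Big)y^{n},
\qquad\sum_{m,n}|c_{mn}|^{2}=\|F\|^{2},
\]
where the inner and outer series converge in $L^{2}(\mu)$. In particular,
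$\{x^{m}y^{n}\}_{m,n\in\NN}$ is total. Moreover,
\[
(V_{\mu}F)(w_{1},w_{2})
:=V_{\rho}\big[x\mapsto(V_{\sigma^{x}}F(x,\cdot))(w_{2})\big](w_{1})
=\sum_{m,n}c_{mn}w_{1}^{m}w_{2}^{n}
\]
defines an isometry of $L^{2}(\mu)$ into $H_{2}(\DD^{2})$.
\end{cor}

\begin{proof}
Let $g_{n}^{x}$ be the auxiliary vectors for $\sigma^{x}$. By
\eqref{eq:rec}, $g_{n}^{x}(y)$ is a polynomial in $y$ whose coefficients
are measurable in $x$. Hence
$c_{n}(x):=\ip{g_{n}^{x}}{F(x,\cdot)}_{L^{2}(\sigma^{x})}$ is measurable.
For $\rho$-almost every $x$, \eqref{eq:rank1} and Theorem \ref{thm:eff}
show that
\[
\int\Big|F(x,y)-\sum_{n=0}^{N}c_{n}(x)y^{n}\Big|^{2}d\sigma^{x}(y)
=\int|F(x,y)|^{2}d\sigma^{x}(y)-\sum_{n=0}^{N}|c_{n}(x)|^{2}
\]
decreases to zero as $N\to\infty$. Integrate against $\rho$. By dominated
convergence, $F=\sum_{n}c_{n}(x)y^{n}$ in $L^{2}(\mu)$ and
$\|F\|^{2}=\sum_{n}\|c_{n}\|_{L^{2}(\rho)}^{2}$.

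Theorem \ref{thm:eff} and Corollary \ref{cor:rank1}, applied to $\rho$,
give $c_{n}=\sum_{m}c_{mn}x^{m}$ in $L^{2}(\rho)$ with
$\sum_{m}|c_{mn}|^{2}=\|c_{n}\|_{L^{2}(\rho)}^{2}$. This proves the
expansion. Finally, by Corollary \ref{cor:clark}, the function in square
brackets is $\sum_{n}c_{n}w_{2}^{n}$. This series converges in
$L^{2}(\rho)$, so $V_{\rho}$ may be applied term by term.
\end{proof}

\end{document}
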